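# Welfare theorems and existence of equilibria in a spatial exchange economy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bacon, Carlier and Nazaret showed that, in an exchange economy with transport costs and a concave sublinear utility, a planner's optimum is an equilibrium for a monetary endowment computed from that optimum. We strengthen this theorem in three ways.

First, for continuous, monotone and convex preferences, an equilibrium exists for every prescribed positive monetary endowment whose total is below the least cost of transporting a frictionless Walras allocation. An example shows that this bound is sharp.

Second, let preferences be continuous, monotone and convex at atoms, and let costs be positive off the diagonal. An allocation which is not first best, and in which almost every location imports, is then an equilibrium allocation if and only if it is Pareto efficient.

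Third, under a qualification condition, a planner's optimum has continuous supporting prices without sublinearity, and with concavity only at atoms. Under the same condition, on convex Euclidean domains with power costs of exponent different from 1, integrable optima exist for location-independent concave monotone utilities, even of linear growth.

**Keywords:** spatial equilibrium, optimal transport, second welfare theorem, core, convex duality.

**MS Classification:** 49Q22, 91B50, 91B72.

## 1 Introduction

This article concerns the spatial exchange economy of Bacon, Carlier and Nazaret [7]. Finitely many goods are spread over a compact metric space, each location hosts a consumer, and shipping is costly. In [7], a planner maximizes total utility net of transport cost. The utility is concave, nondecreasing and uniformly sublinear, and satisfies a qualification condition. The main result there is that an integrable optimum exists and, together with continuous prices, forms an equilibrium for a suitable monetary endowment $w$.

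This leaves three questions open. The endowment $w$ is computed from the optimum, so one does not know whether an economy with a *given* $w$ has an equilibrium. Only optima of the planner's problem are decentralized, rather than general Pareto efficient allocations. Finally, sublinearity excludes constant returns, as in the usual Cobb–Douglas, CES and Leontief utilities.

On the first question, let $W^*$ be the least cost of transporting a Walras allocation of the frictionless economy. For continuous, monotone, convex preferences, Theorem 3.5 gives an equilibrium for every $w>0$ with $\int w<W^*$. There is no growth or qualification condition. In a two-location example, equilibria with $w\ge0$ exist only if $0<\int w<W^*$. In atomless economies with $w>0$ and $\int w<W^*$, the equilibrium allocations are exactly those of the core, even without convexity (Theorem 4.3).

On the second question, assume that preferences are continuous, monotone and convex at atoms, and that costs are positive off the diagonal. Consider allocations which are not first best and in which almost every location imports some good. Theorem 4.2 shows that for these, efficiency is *equivalent* to being an equilibrium allocation. Neither restriction on the allocation can be dropped.

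On the third question, we keep the qualification condition. Theorem 4.1 decentralizes any planner's optimum without sublinearity and with concavity only at atoms, so it contains the decentralization result of [7]. Theorem 3.6 gives integrable optima for concave utilities of linear growth whose conjugates have a location-independent domain, up to its boundary. It holds on convex Euclidean domains and covers the costs $\lambda|x-y|^s$ with $s\neq1$.

Several of our tools are classical. Convexification by Lyapunov's theorem, and the welfare and core theory of large frictionless economies, go back to Aumann [4, 5], Vind [21], Aumann and Perles [6] and Hildenbrand [13]. The fictitious price-setter is that of Arrow and Debreu [3].

Measures as commodity bundles and compact sets of continuous prices appear in the theory of differentiated commodities; see Mas-Colell [16], Jones [14], Ostroy and Zame [17], and Greinecker and Podczeck [12]. There, consumers choose among measures on the whole space of characteristics. Here, each agent consumes at a single point, marginal rates of substitution may be unbounded, and equicontinuity of prices comes from the transport costs. The difference matters: Aumann's existence theorem for nonconvex preferences fails here (Example 5.2).

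From [7] we borrow the use of Komlós' theorem and the idea of leaving surplus goods at their origin. The results closest to Theorem 3.6 concern the absolute continuity of Wasserstein barycenters, due to Agueh and Carlier [1] and, for all exponents $s>1$, to Brizzi, Friesecke and Ried [8]. As in [8], we use an inverse Lipschitz estimate. In our problem, however, the proportions of the goods are unknown and vary in space, and costs may be concave.

Section 2 fixes the setting. Section 3 develops the duality tools and proves the two existence theorems. Section 4 contains the welfare theorems, and Section 5 the counterexamples.

## 2 Assumptions and notations

Let $X$ be a compact metric space and $m$ a finite Borel measure on $X$. Integrals are over $X$ and with respect to $m$ unless stated otherwise. An *atom* is a point of positive mass. We write $L^1_+=L^1(m;\mathbb R^N_+)$ and $\mathbf 1=(1,\dots,1)$, and $b'\gg b$ means that $b'_i>b_i$ for all $i$.

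The initial endowment is $\alpha\in L^1_+$, with $\int\alpha\gg0$. The costs $c_i\in C(X\times X)$ are nonnegative and vanish on the diagonal. They are called *definite* if they vanish only there. For $a,b\in L^1_+$ with $\int a=\int b$, put
$$T(a,b)=\sum_{i=1}^N\ \min_{\gamma\in\Pi(a_im,\,b_im)}\int_{X\times X}c_i\,d\gamma ,$$
where $\Pi$ denotes the set of plans with the given marginals. An *allocation* is a $\beta\in L^1_+$ with $\int\beta=\int\alpha$, and its cost is $T(\beta)=T(\alpha,\beta)$.

Throughout, $U:X\times\mathbb R^N_+\to[-\infty,\infty)$ is measurable in $x$, and upper semicontinuous and nondecreasing in $b$. We write $U(\beta)$ for the function $x\mapsto U(x,\beta(x))$. It is measurable, being the limit of $U(2^{-n}\lceil2^n\beta\rceil)$. Our ordinal results use the further assumption
$$U(x,\cdot)\text{ is finite and continuous, and } b'\gg b\Rightarrow U(x,b')>U(x,b).\tag{2.1}$$

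**Prices and equilibria.** A *price system* is a $p\in C(X;\mathbb R^N_+)$. Given also a price $q\geq0$ of transport services, the export profits are
$$\pi_i(x)=\max_{y\in X}\{p_i(y)-q\,c_i(x,y)\}\ \ge\ p_i(x).$$
When $q$ is not mentioned, it equals $1$. Integrating against optimal plans gives
$$\int(p\cdot b-\pi\cdot a)\le q\,T(a,b).\tag{2.2}$$

As in [7], an allocation $\beta$ and a price system $p$ form an *equilibrium with monetary endowment* $w\in L^1(m)$ if:

* **(E1)** for each $i$, some $\gamma_i\in\Pi(\alpha_im,\beta_im)$ is carried by $\Gamma_i=\{(x,y):p_i(y)-c_i(x,y)=\pi_i(x)\}$;
* **(E2)** for a.e. $x$, $\beta(x)$ maximizes $U(x,\cdot)$ on $\{b\ge0:\ p(x)\cdot b\le\pi(x)\cdot\alpha(x)+w(x)\}$.

Condition (E1) is equivalent to $\int(p\cdot\beta-\pi\cdot\alpha)=T(\beta)$. Under (2.1) budgets bind, so every equilibrium satisfies $\int w=T(\beta)$.

We say that $p$ *supports* $\beta$ if, for a.e. $x$ and all $b$,
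$$U(x,b)>U(x,\beta(x))\ \Rightarrow\ p(x)\cdot b\ge p(x)\cdot\beta(x).\tag{2.3}$$
It suffices to check this for rational $b$, since any bundle is approximated from above by rational ones. The same applies to (2.7) and (3.2) below.

**Remark 2.1.** Assume (2.1). If (2.3) holds at $x$ and $p(x)\cdot\beta(x)>0$, then $\beta(x)$ maximizes utility among bundles costing at most $p(x)\cdot\beta(x)$. Indeed, if such a bundle $b$ were better, then $tb$ would be better and strictly cheaper than $\beta(x)$ for $t<1$ close to $1$.

Let $\mathcal W$ be the set of allocations $\beta$ supported by a constant $\bar p\in\mathbb R^N_+\setminus\{0\}$ with $\bar p\cdot\beta=\bar p\cdot\alpha$ a.e. These are the Walras (quasi-equilibrium) allocations of the frictionless economy. Put
$$W^*=\inf_{\beta\in\mathcal W}T(\beta),\qquad\inf\emptyset=+\infty.\tag{2.4}$$

**The planner.** The problem studied in [7] is
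$$\sup\Big\{\int U(\beta)-T(\beta):\ \beta\text{ is an allocation},\ U(\beta)^-\in L^1(m)\Big\}.\tag{2.5}$$
A *solution* is a maximizer with finite value. For this problem we use the qualification condition
$$\text{there is }\bar b\in L^1_+\text{ with }\textstyle\int\bar b\ll\int\alpha\text{ and }U(\bar b)^-\in L^1(m),\tag{2.6}$$
which follows from condition (3.19) of [7].

Suppose that an allocation $\beta$ with $U(\beta)\in L^1(m)$ and a price system $p$ satisfy (E1) and
$$U(x,b)-p(x)\cdot b\le U(x,\beta(x))-p(x)\cdot\beta(x)\quad\text{for a.e. }x\text{ and all }b.\tag{2.7}$$
Then $\beta$ solves (2.5), by (2.2). Moreover, as observed in [7], $(\beta,p)$ is an equilibrium with $w=p\cdot\beta-\pi\cdot\alpha$.

**Standard tools.** We use the following results.

* *Kantorovich duality* [19, Ch. 1]. For a continuous cost $c$ on a product of compact metric spaces, the optimal cost from $\mu$ to $\nu$ is the maximum of $\int g\,d\nu-\int f\,d\mu$ over continuous $f,g$ with $g(y)-f(x)\le c(x,y)$.
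* *Komlós' theorem* [15]. A bounded sequence in $L^1(m;\mathbb R^N)$ has a subsequence whose Cesàro means converge a.e. to an integrable function.
* *Lyapunov's theorem*, in the form of [10]. Given an integrable $\mathbb R^n$-valued $F$ on a finite nonatomic measure space and a probability vector $(\lambda_1,\dots,\lambda_k)$, there is a measurable partition $(E_j)$ with $\int_{E_j}F=\lambda_j\int F$ for all $j$.
* *The minimax theorem* [20]. For a continuous convex-concave function on a product of compact convex sets, min and max commute.
* *The Kakutani–Fan–Glicksberg theorem* [2, Cor. 17.55]. A correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself, with closed graph and nonempty convex values, has a fixed point.

## 3 Duality and existence

### 3.1 Prices and feasibility

Fix $x_0\in X$ and let $\omega(y,y')=\max_{i,x}|c_i(x,y)-c_i(x,y')|$. Let $\mathcal C$ be the cone of pairs $(p,q)$, with $p$ a price system and $q\ge0$, such that
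$$|p_i(y)-p_i(y')|\le q\,\omega(y,y')\quad\text{for all }i,y,y'.$$
Put
$$\mathcal P=\Big\{(p,q)\in\mathcal C:\ q+\sum_ip_i(x_0)=1\Big\}.$$
This set is convex, generates $\mathcal C$, and is compact by Ascoli's theorem. If $(p,0)\in\mathcal P$, then $p$ is a nonzero constant and $\pi=p$. Each $\pi_i(x)$ is a convex function of $(p,q)$, and $(p,q)\mapsto\pi$ is continuous for the uniform norm.

**Lemma 3.1.** *Let $a,b\in L^1_+$ and $t\in\mathbb R$ satisfy $\int(p\cdot b-\pi\cdot a)\le qt$ for all $(p,q)\in\mathcal P$. Then there is $b'\in L^1_+$ with*
$$b\le b'\le b+a,\qquad \int b'=\int a,\qquad T(a,b')\le t.$$

*Proof.* By homogeneity the hypothesis holds on $\mathcal C$. Taking $q=0$ and $p$ equal to the $i$-th basis vector gives $s_i:=\int(a_i-b_i)\ge0$.

As in partial transport [9], add an isolated destination $*$ with $c_i(\cdot,*)=0$. Let $\gamma_i$ be an optimal plan from $a_im$ to $b_im+s_i\delta_*$, and let $\tau_i$ be its cost. Choose optimal potentials $(f_i,g_i)$ with $g_i(*)=0$. Then $f_i\geq0$. Define
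$$p_i(y)=\min_{x\in X}\{f_i(x)+c_i(x,y)\}\ge\max(g_i(y),0),\qquad y\in X.$$
We have $(p,1)\in\mathcal C$ and $\pi_i\le f_i$. Hence
$$\sum_i\tau_i=\sum_i\int(g_ib_i-f_ia_i)\le\int(p\cdot b-\pi\cdot a)\le t.$$

The part of $\gamma_i$ sent to $*$ has first marginal $\ell_im$, with $0\le\ell_i\le a_i$. Leaving this mass at its origin costs nothing, so $b'=b+\ell$ has the required properties. ∎

The next alternative yields all the results of Section 4. A triple $(a,b,r)$ stands for a supply, a consumption and a demand for money.

**Proposition 3.2.** *For $x\in X$, let $G(x)\subset\mathbb R^N_+\times\mathbb R^N_+\times\mathbb R$, and assume that $G(x)$ is convex when $x$ is an atom. Let $\mathcal Z$ be the set of integrable $z=(a,b,r)$ with $z(x)\in G(x)$ a.e. At least one of the following holds.*

*(a) There are $(a,b,r)\in\mathcal Z$ and $b'\in L^1_+$ with $b\le b'\le b+a$, $\int b'=\int a$ and $T(a,b')+\int r<0$.*

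*(b) There is $(p,q)\in\mathcal P$ such that $L(z;p,q):=\int(p\cdot b-\pi\cdot a+qr)\ge0$ for all $z\in\mathcal Z$.*

*Proof.* Suppose that (b) fails. The open sets $\{L(z;\cdot)<0\}$, $z\in\mathcal Z$, then cover $\mathcal P$. So there are $z^1,\dots,z^k\in\mathcal Z$ with $\max_{\mathcal P}\min_jL(z^j;\cdot)<0$. The function $L$ is linear in $z$ and concave in $(p,q)$. By the minimax theorem, there are $\varepsilon>0$ and a convex combination $\bar z=\sum_j\lambda_jz^j$ such that $L(\bar z;\cdot)\le-2\varepsilon$ on $\mathcal P$.

We now replace $\bar z$ by an element of $\mathcal Z$. Put $h=\sum_j|z^j|$ and choose $\eta>0$ with $2\eta\int h\le\varepsilon$. Write $L(z;p,q)=\int\Phi\cdot z$, where $\Phi=(-\pi,p,q)$. As $(p,q)$ ranges over $\mathcal P$, these functions form a compact set for the uniform norm. Let $(\Phi^l)$ be a finite $\eta$-net of this set.

Let $X_0$ be $X$ without its atoms. The restriction of $m$ to $X_0$ is nonatomic, so Lyapunov's theorem gives a partition $(E_j)$ of $X_0$ with
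$$\int_{E_j}\Phi^l\cdot z^j=\lambda_j\int_{X_0}\Phi^l\cdot z^j\quad\text{for all }j,l.$$
Set $z=z^j$ on $E_j$ and $z=\bar z$ on the atoms. Then $z=(a,b,r)\in\mathcal Z$. Moreover $|z-\bar z|\le2h$ and $\int\Phi^l\cdot(z-\bar z)=0$ for all $l$. Therefore
$$L(z;p,q)\le-\varepsilon\le-q\varepsilon\quad\text{on }\mathcal P.$$
Lemma 3.1 with $t=-\int r-\varepsilon$ gives (a). ∎

### 3.2 Existence for a prescribed monetary endowment

In this subsection we assume (2.1). Let $w\in L^1(m)$ be nonnegative, and put $W=\int w$. For $(p,q)\in\mathcal P$, define the income and the value of excess demand by
$$I^{p,q}=\pi\cdot\alpha+qw\ge0,\qquad Z(\beta;p,q)=\int(p\cdot\beta-I^{p,q}).$$
We look for an allocation $\beta$ and a pair $(p,q)\in\mathcal P$ such that
$$T(\beta)\le W\tag{3.1}$$
and, for a.e. $x$ and all $b$,
$$U(x,b)>U(x,\beta(x))\ \Rightarrow\ p(x)\cdot b\ge I^{p,q}(x).\tag{3.2}$$

**Lemma 3.3.** *Let an allocation $\beta$ and $(p,q)\in\mathcal P$ satisfy (3.1) and (3.2). If $q=0$, then $\beta\in\mathcal W$. If $w>0$ a.e. and $W<W^*$, then $q>0$ and $(\beta,p/q)$ is an equilibrium with monetary endowment $w$.*

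*Proof.* Apply (3.2) to $\beta(x)+\varepsilon\mathbf 1$ and let $\varepsilon\to0$. This gives $p\cdot\beta\ge I^{p,q}$ a.e. By (2.2) and (3.1),
$$qW\le\int(p\cdot\beta-\pi\cdot\alpha)\le qT(\beta)\le qW.$$
Equality holds throughout. Thus $p\cdot\beta=I^{p,q}$ a.e., and $p$ supports $\beta$.

If $q=0$, this says that $\beta\in\mathcal W$, and then $W^*\le T(\beta)\le W$. So $W<W^*$ forces $q>0$. The equality above then gives (E1) for $p/q$. If $w>0$ a.e., incomes are positive, and Remark 2.1 gives (E2). ∎

**Lemma 3.4.** *Assume that each $U(x,\cdot)$ is quasiconcave. Let $\beta^n\in L^1_+$ and $(p^n,q^n)\in\mathcal P$ satisfy:*

*(i) $\limsup_nZ(\beta^n;p',q')\le0$ for every $(p',q')\in\mathcal P$;*

*(ii) for each $n$ and a.e. $x$, every $b\in[0,n]^N$ with $p^n(x)\cdot b<I^{p^n,q^n}(x)$ satisfies $U(x,b)\le U(x,\beta^n(x))$.*

*Then (3.1) and (3.2) hold for some allocation $\beta$ and some cluster point $(p,q)$ of $(p^n,q^n)$.*

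*Proof.* Condition (i) with $q'=0$ shows that $(\beta^n)$ is bounded in $L^1$. Pass to a subsequence along which $(p^n,q^n)\to(p,q)$ and the Cesàro means of $\beta^n$ converge a.e. to some $\beta^\infty\in L^1_+$. Prices are nonnegative, so Fatou's lemma and (i) give $Z(\beta^\infty;\cdot)\le0$ on $\mathcal P$. Lemma 3.1 then provides an allocation $\beta\ge\beta^\infty$ with $T(\beta)\le W$.

Fix $x$ outside the exceptional null sets, and let $p(x)\cdot b<I^{p,q}(x)$. By (ii), all but finitely many terms $\beta^n(x)$ of the subsequence lie in the closed convex set $\{U(x,\cdot)\ge U(x,b)\}$. Omitting finitely many terms does not change a Cesàro limit, so $\beta^\infty(x)$ lies in this set. By monotonicity so does $\beta(x)$. This proves (3.2). ∎

**Theorem 3.5.** *Assume (2.1), and that each $U(x,\cdot)$ is quasiconcave. For every $w\in L^1(m)$ with*
$$w>0\ \text{a.e.}\qquad\text{and}\qquad\int w<W^*,$$
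*there is an equilibrium $(\beta,p)\in L^1_+\times C(X;\mathbb R^N_+)$ with monetary endowment $w$. If the costs are definite and $\alpha\notin\mathcal W$, then $W^*>0$.*

*Proof.* Fix $n$. The set $B_n=\{\beta\in L^2(m)^N:0\le\beta_i\le n\}$ is convex, and it is compact and metrizable for the weak topology. For $(p,q)\in\mathcal P$, let $D(p,q)$ be the set of $\beta\in B_n$ such that, for a.e. $x$:

* $p(x)\cdot\beta(x)\le I^{p,q}(x)$;
* $U(x,\beta(x))\ge U(x,b)$ for all $b\in[0,n]^N$ with $p(x)\cdot b<I^{p,q}(x)$.

This set is convex by quasiconcavity. To see that it is nonempty, consider the truncated budget set $\{b\in[0,n]^N:p(x)\cdot b\le I^{p,q}(x)\}$. It is nonempty and compact. Its rational points are dense in it, so it depends measurably on $x$. Since $U$ is a Carathéodory function, it has a measurable maximizer on this set [2, Thm. 18.19], and this maximizer belongs to $D(p,q)$.

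Next we show that $D$ has a closed graph. Let $(p^k,q^k)\to(p,q)$ and $\beta^k\rightharpoonup\beta$, with $\beta^k\in D(p^k,q^k)$. By Mazur's lemma, a sequence of convex combinations of the tails $\{\beta^l:l\geq k\}$ converges to $\beta$ a.e. For a.e. $x$, boundedness of $\beta^k(x)$ gives $\limsup_kp(x)\cdot\beta^k(x)\le I^{p,q}(x)$, so $\beta$ satisfies the first condition. If $b\in[0,n]^N$ and $p(x)\cdot b<I^{p,q}(x)$, then $\beta^k(x)$ eventually lies in the closed convex set $\{U(x,\cdot)\ge U(x,b)\}$. Hence so does $\beta(x)$, which is the second condition.

The function $Z$ is continuous on $B_n\times\mathcal P$ and concave in $(p,q)$. So $A(\beta)=\operatorname{argmax}_{\mathcal P}Z(\beta;\cdot)$ has a closed graph and nonempty convex values. The correspondence $(\beta,p,q)\mapsto D(p,q)\times A(\beta)$ therefore has a fixed point $(\beta^n,p^n,q^n)$, and
$$\max_{\mathcal P}Z(\beta^n;\cdot)=Z(\beta^n;p^n,q^n)\le0 .$$
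Lemmas 3.4 and 3.3 now give the equilibrium.

For the last assertion, suppose that $W^*=0$. Take $\beta^n\in\mathcal W$ with $T(\beta^n)\to0$, and normalize their constant prices so that $(p^n,0)\in\mathcal P$. Lemma 3.4 applies with $w=0$: condition (i) follows from (2.2), and (ii) from the definition of $\mathcal W$. The cluster point has $q=0$, so Lemma 3.3 gives $\beta\in\mathcal W$ with $T(\beta)=0$. If the costs are definite, then $\beta=\alpha$. ∎

### 3.3 Existence of $L^1$ optimizers without sublinearity

Let $V(x,k)=\sup_{b\ge0}\{U(x,b)-k\cdot b\}$ for $k\in\mathbb R^N$. The supremum may be restricted to rational $b$, so $V$ is jointly measurable. It is convex, lower semicontinuous and nonincreasing in $k$. We replace sublinearity by the following condition.

**(D)** There is a nonempty closed convex set $K\subset\mathbb R^N_+$, with $K+\mathbb R^N_+\subset K$, such that $V(x,\cdot)=+\infty$ outside $K$ for a.e. $x$, and $V(\cdot,k)\in L^1(m)$ for every $k\in\operatorname{int}K$.

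Under the assumptions of [7], (D) holds with $K=\mathbb R^N_+$. It also holds for *every* concave $U(x,b)=u(b)$ with $u\not\equiv-\infty$: take for $K$ the closure of the domain of the conjugate $v$ of $u$. More generally, it holds for $U(x,b)=\rho(x)u(b/\rho(x))$ with an integrable population density $\rho>0$, because then $V(x,k)=\rho(x)v(k)$.

**Theorem 3.6.** *Let $X\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $m$ have the same null sets as Lebesgue measure on $X$. Let $c_i(x,y)=h_i(|x-y|)$, where $h_i\in C([0,\infty))\cap C^2((0,\infty))$, $h_i(0)=0$, and $h_i'>0$, $h_i''\ne0$ everywhere on $(0,\infty)$. Assume that each $U(x,\cdot)$ is concave and that (2.6) and (D) hold.*

*Then (2.5) has a solution $\beta\in L^1_+$, and some price system $p$ satisfies (E1) and (2.7). In particular, $(\beta,p)$ is an equilibrium with $w=p\cdot\beta-\pi\cdot\alpha$.*

*Proof.* **Step 1: prices.** This step follows [7, Prop. 3.4]. On $C(X)^N$, set
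$$R(p)=\int\pi\cdot\alpha,\qquad\mathcal V(p)=\int V(x,p(x)).$$
The functional $R$ is convex and continuous. By (2.6) and (D), $U(\bar b)$ is integrable, and $V(\cdot,p)\ge U(\bar b)-p\cdot\bar b$. Hence $\mathcal V$ is convex, proper and, by Fatou's lemma, lower semicontinuous. If $\mathcal V(p)<\infty$, then $p(X)\subset K$, because $m$ has full support.

Replacing such a $p$ by $\tilde p_i(y)=\min_x\{\pi_i(x)+c_i(x,y)\}\ge p_i(y)$ increases neither $R$ nor $\mathcal V$. So in minimizing $R+\mathcal V$ we may assume that $(p,1)\in\mathcal C$. Such prices have uniformly bounded oscillation, and $\pi\ge p$. Therefore
$$R(p)+\mathcal V(p)\ge\text{const}+p(x_0)\cdot\int(\alpha-\bar b).$$
By (2.6) and Ascoli's theorem, $R+\mathcal V$ has a minimizer $p$.

**Step 2: optimality conditions.** Since $R$ is continuous, the subdifferential sum rule [11, Ch. I] gives a vector measure $\nu\in\partial R(p)$ with $-\nu\in\partial\mathcal V(p)$. By Kantorovich duality, the conjugate of $R$ is the total transport cost from $\alpha m$; see [7, Lemma 3.3]. Thus $\nu_i\ge0$, $\nu_i(X)=\int\alpha_i$, and there are plans $\gamma_i\in\Pi(\alpha_im,\nu_i)$ carried by $\Gamma_i$.

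Write $\nu=\beta m+\theta\sigma$, where $\beta\in L^1_+$, the measure $\sigma\ge0$ is singular with respect to $m$, and $\theta$ is a Borel map into the unit simplex. We describe these two parts as in Rockafellar [18]. For rational $k\in\operatorname{int}K$ and $f\in C(X;[0,1])$, convexity gives
$$\int f\,\big(V(\cdot,k)-V(\cdot,p)\big)\ge\mathcal V\big(p+f(k-p)\big)-\mathcal V(p)\ge-\int f\,(k-p)\cdot d\nu .$$
So the measure $(V(\cdot,k)-V(\cdot,p))m+(k-p)\cdot\nu$ is nonnegative, and so are its absolutely continuous and singular parts. Every $k\in K$ is a limit from above of rational interior points, and $V(x,\cdot)$ is nonincreasing. Hence
$$V(x,k)+k\cdot\beta(x)\ge V(x,p(x))+p(x)\cdot\beta(x)\quad\text{for a.e. }x\text{ and all }k\in\mathbb R^N,\tag{3.3}$$
$$\theta(y)\cdot(k-p(y))\ge0\quad\text{for }\sigma\text{-a.e. }y\text{ and all }k\in K.\tag{3.4}$$

By the Fenchel–Moreau theorem, (3.3) says that $U(\beta)=V(\cdot,p)+p\cdot\beta$. Thus $U(\beta)$ is integrable and (2.7) holds. It remains to show that $\sigma=0$, for then $\beta$ is an allocation satisfying (E1).

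**Step 3: a two-sided expansion.** Let $S$ be a Lebesgue-null Borel set which carries $\sigma$ and on which (3.4) holds. Put $\Gamma_j^n=\{(x,y)\in\Gamma_j:|x-y|\ge1/n\}$, and let $Y_j^n$ be the projection of this compact set on the second variable. Since $\int_S\alpha_j=0$,
$$\gamma_j(\{(y,y):y\in S\})=0.\tag{3.5}$$
So $\theta_j\sigma$ is carried by $\bigcup_nY^n_j$. After removal of a $\sigma$-null set, $S$ is therefore the increasing union of the Borel sets
$$S_n=\{y\in S:\ \text{for all }j,\ \theta_j(y)>0\text{ implies }\theta_j(y)\ge1/n\text{ and }y\in Y_j^n\}.$$

Fix $i$ and $n$, and let
$$\Delta_n=\{(x,y)\in\Gamma_i^n:\ y\in S_n,\ \theta_i(y)>0\}.$$
Put $H_j(v)=h_j(|v|)$. Extend $p$ to $\mathbb R^d$ by composing it with the projection onto $X$. The extension takes values in $K$. The projection does not increase distances to points of $X$, so
$$p_j(z)\le\pi_j(x)+H_j(z-x)\quad\text{for all }x\in X,\ z\in\mathbb R^d,$$
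with equality when $(x,z)\in\Gamma_j$.

Let $(x,y)\in\Delta_n$ and write $\theta=\theta(y)$. For each $j$ with $\theta_j>0$, choose $x_j$ with $(x_j,y)\in\Gamma^n_j$, taking $x_i=x$, and put $g_j=\nabla H_j(y-x_j)$. By Taylor's formula, there is $C$, independent of these points, such that
$$p_j(z)\le p_j(y)+g_j\cdot(z-y)+C|z-y|^2\quad\text{for }|z-y|\le1/(2n).$$
By (3.4), $\theta\cdot(p(z)-p(y))\ge0$ for all $z\in\mathbb R^d$. Combined with the upper bounds, this first gives $\sum_j\theta_jg_j=0$. Using only the upper bounds for $j\neq i$, it then gives
$$\theta_i\big(p_i(z)-p_i(y)\big)\ge\theta_i\,g_i\cdot(z-y)-C|z-y|^2 .$$
Since $\theta_i\geq1/n$, we obtain
$$|p_i(z)-p_i(y)-\nabla H_i(y-x)\cdot(z-y)|\le nC|z-y|^2\quad\text{for }|z-y|\le1/(2n).\tag{3.6}$$

**Step 4: the singular part vanishes.** Let $(x,y),(x',y')\in\Delta_n$, and let $r>0$ satisfy $|y-y'|\le r\le1/(4n)$. By (3.6), the two corresponding affine approximations of $p_i$ differ by at most $5nCr^2$ on the ball $B(y,r)$. Their slopes therefore differ by at most $5nCr$. Letting $r$ decrease to $|y-y'|$ gives
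$$|\nabla H_i(y-x)-\nabla H_i(y'-x')|\le5nC|y-y'|.$$

The map $\nabla H_i(v)=h_i'(|v|)v/|v|$ is injective on $\mathbb R^d\setminus\{0\}$, because $h_i'$ is positive and strictly monotone. The eigenvalues of its Jacobian are among $h_i''(|v|)$ and $h_i'(|v|)/|v|$, which are nonzero. So its inverse is Lipschitz on compact subsets of its range. Consequently
$$|x-x'|\le C'|y-y'|\quad\text{for all }(x,y),(x',y')\in\Delta_n;$$
for $|y-y'|>1/(4n)$ this follows from the boundedness of $X$.

The projection of $\Delta_n$ on the first variable is thus a Lipschitz image of a subset of $S$. It is Lebesgue-null, so $\gamma_i(\Delta_n)=0$. By (3.5), and since $\nu_i(\{y\in S:\theta_i(y)=0\})=0$, the sets $\Delta_n$ cover $\gamma_i$-almost all of $X\times S$. Hence $\nu_i(S)=0$ for every $i$, and $\sigma=0$. ∎

**Remark 3.7.** The theorem covers $c_i=\lambda_i|x-y|^{s_i}$ with $\lambda_i>0$ and $s_i\in(0,1)\cup(1,\infty)$. It does not cover $s_i=1$.

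Condition (D) cannot be omitted. Take $X=[0,1]$ with Lebesgue measure, $N=1$, $\alpha=1$, $c=|x-y|^2/2$ and $U(x,b)=xb$. For every $x$, the only maximizer of $y-c(x,y)$ is $y=1$. So the supremum in (2.5) is approached by densities concentrating at $1$, and is not attained.

## 4 Optimality conditions and welfare theorems

### 4.1 Extremality conditions for the planner

**Theorem 4.1.** *Assume (2.6), and that $U(x,\cdot)$ is concave whenever $x$ is an atom. An allocation $\beta$ with $U(\beta)\in L^1(m)$ solves (2.5) if and only if some price system $p$ satisfies (E1) and (2.7). In that case $(\beta,p)$ is an equilibrium with monetary endowment $w=p\cdot\beta-\pi\cdot\alpha$.*

*Proof.* Sufficiency and the last assertion were noted in Section 2. Let $\beta$ be a solution, and apply Proposition 3.2 to
$$G(x)=\Big\{(\alpha(x),b,r):\ r\ge U(x,\beta(x))-U(x,b)-\frac{T(\beta)}{m(X)}\Big\}.$$
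In case (a), $b'$ is an allocation, $U(b')$ has an integrable minorant, and
$$\int U(b')-T(b')\ge\int U(\beta)-T(\beta)-\int r-T(b')>\int U(\beta)-T(\beta).$$
This contradicts optimality, so (b) holds. Explicitly, whenever $b\in L^1_+$, $u\in L^1(m)$ and $u\le U(b)$,
$$\int(p\cdot b-\pi\cdot\alpha)+q\Big(\int(U(\beta)-u)-T(\beta)\Big)\ge0.\tag{4.1}$$

If $q=0$, the choice $b=\bar b$ contradicts (2.6). So we may rescale to $q=1$. Taking $(b,u)=(\beta,U(\beta))$ and using (2.2) gives (E1). Inequality (4.1) then becomes
$$\int(u-p\cdot b)\le\int(U(\beta)-p\cdot\beta).$$

Fix a rational bundle $b_0$ and an integer $M$, and put $u_0=\min(U(\cdot,b_0),M)$. Let $E$ be the set where $u_0-p\cdot b_0>U(\beta)-p\cdot\beta$. The function $u_0$ is integrable on $E$. Taking $(b,u)=(b_0,u_0)$ on $E$ and $(\beta,U(\beta))$ elsewhere shows that $m(E)=0$. As $b_0$ and $M$ are arbitrary, (2.7) follows. ∎

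### 4.2 A second welfare theorem for efficient allocations

An allocation $\beta$ is *efficient* if there is no allocation $b$ with $T(b)\le T(\beta)$ and $U(b)\ge U(\beta)$ a.e., where the first inequality is strict or the second is strict on a set of positive measure. It is *first best* if no allocation, whatever its cost, satisfies $U(b)>U(\beta)$ a.e. A location $x$ *imports* if $\beta_i(x)>\alpha_i(x)$ for some $i$. By monotonicity, this holds in particular wherever $U(\beta)>U(\alpha)$.

**Theorem 4.2.** *Assume (2.1), and that $U(x,\cdot)$ is quasiconcave whenever $x$ is an atom.*

*(i) Every equilibrium allocation is efficient.*

*(ii) Let $\beta$ be efficient and not first best, with $T(\beta)>0$. Then some price system $p$ supports $\beta$ and satisfies (E1). With $w=p\cdot\beta-\pi\cdot\alpha$, the maximization in (E2) holds a.e. on the set $\{p\cdot\beta>0\}$, which has positive measure.*

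*(iii) Assume that the costs are definite. Let $\beta$ be an allocation which is not first best and in which almost every location imports. Then $\beta$ is an equilibrium allocation for some $w\in L^1(m)$ if and only if it is efficient.*

*Proof.* (i) Let $(\beta,p)$ be an equilibrium and $b$ an allocation with $U(b)\ge U(\beta)$ a.e. By (E2), $p\cdot b>p\cdot\beta$ a.e. on $\{U(b)>U(\beta)\}$. The same argument applied to $b+\varepsilon\mathbf 1$ gives $p\cdot b\ge p\cdot\beta$ a.e. Hence
$$T(b)\ge\int(p\cdot b-\pi\cdot\alpha)\ge\int(p\cdot\beta-\pi\cdot\alpha)=T(\beta),$$
and the second inequality is strict if $U(b)>U(\beta)$ on a set of positive measure.

(ii) Apply Proposition 3.2 to
$$G(x)=\{(\alpha(x),b,-T(\beta)/m(X)):\ U(x,b)>U(x,\beta(x))\}.$$
Efficiency excludes (a). So there is $(p,q)\in\mathcal P$ such that
$$\int(p\cdot b-\pi\cdot\alpha)\ge qT(\beta)\quad\text{for all }b\in L^1_+\text{ with }U(b)>U(\beta)\text{ a.e.}$$
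Take $b=\beta+\varepsilon\mathbf 1$, let $\varepsilon\to0$ and use (2.2). This gives
$$\int(p\cdot\beta-\pi\cdot\alpha)=qT(\beta).\tag{4.2}$$
Hence $\int p\cdot b\ge\int p\cdot\beta$ for all $b$ as above.

For a rational bundle $b_0$, let $E=\{U(\cdot,b_0)>U(\beta),\ p\cdot b_0<p\cdot\beta\}$. Take $b=b_0$ on $E$ and $b=\beta+\varepsilon\mathbf 1$ elsewhere, and let $\varepsilon\to0$. We obtain $m(E)=0$. Thus $p$ supports $\beta$.

Suppose that $q=0$. Then $p$ is a nonzero constant, and $\int p\cdot\beta=p\cdot\int\alpha>0$. Since $\beta$ is not first best, some allocation $b$ has $U(b)>U(\beta)$ a.e. We have $p\cdot b\ge p\cdot\beta$ a.e., with strict inequality a.e. on $\{p\cdot\beta>0\}$ by Remark 2.1. This contradicts $\int b=\int\beta$.

So we may rescale to $q=1$. Then (4.2) is (E1), and it implies $\int p\cdot\beta\ge T(\beta)>0$. Remark 2.1 completes the proof of (ii).

(iii) Necessity is (i). Conversely, let $\beta$ be efficient. Since $\beta\ne\alpha$ and the costs are definite, $T(\beta)>0$ and (ii) applies. If $(x,y)\in\Gamma_i$ and $p_i(y)=0$, then $0\le\pi_i(x)=-c_i(x,y)$, so $x=y$. For every Borel set $E\subset\{p_i=0\}$ it follows that
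$$\int_E\beta_i=\gamma_i(X\times E)=\gamma_i(E\times E)\le\int_E\alpha_i .$$
Thus $p_i>0$ a.e. on $\{\beta_i>\alpha_i\}$. Almost every location imports, so $p\cdot\beta>0$ a.e., and (E2) holds. ∎

### 4.3 The core

Given $w$, a set $S$ with $m(S)>0$ *blocks* $\beta$ if some $b\in L^1_+$ vanishing outside $S$ satisfies
$$\int b=\int_S\alpha,\qquad T(1_S\alpha,b)\le\int_Sw,\qquad U(b)>U(\beta)\ \text{a.e. on }S.$$
The *core* consists of the allocations $\beta$ with $T(\beta)\le\int w$ that no set blocks.

**Theorem 4.3.** *Assume (2.1) and that $m$ has no atoms. Let $w\in L^1(m)$ satisfy $w>0$ a.e. and $\int w<W^*$. Then the core is the set of equilibrium allocations with monetary endowment $w$.*

*Proof.* An equilibrium $(\beta,p)$ satisfies $T(\beta)=\int w$. If $S$ blocked $\beta$ through $b$, then (2.2) and (E2) would give
$$T(1_S\alpha,b)\ge\int_S(p\cdot b-\pi\cdot\alpha)>\int_Sw,$$
a contradiction.

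Conversely, let $\beta$ belong to the core. Apply Proposition 3.2 to
$$G(x)=\{0\}\cup\{(\alpha(x),b,-w(x)):\ U(x,b)>U(x,\beta(x))\}.$$
In case (a), put $S=\{r\ne0\}$. Then $a=1_S\alpha$, the function $b'\le b+a$ vanishes outside $S$, and $T(1_S\alpha,b')<\int_Sw$. So $m(S)>0$ and $S$ blocks $\beta$, which is impossible. Hence (b) holds for some $(p,q)\in\mathcal P$.

For a rational bundle $b_0$, let $S=\{U(\cdot,b_0)>U(\beta),\ p\cdot b_0<I^{p,q}\}$. Applying (b) to $1_S(\alpha,b_0,-w)$ gives $m(S)=0$. Thus (3.1) and (3.2) hold, and Lemma 3.3 concludes. ∎

## 5 Examples

**Example 5.1 (sharpness of Theorems 3.5 and 4.2).** This is a version of the two-location illustration in the introduction of [7]. Let $X=\{A,B\}$ with the counting measure, and let
$$\alpha(A)=(1,0),\qquad\alpha(B)=(0,1),\qquad U(b)=\sqrt{b_1}+\sqrt{b_2}.$$
Shipping a unit of either good between the two locations costs $1$.

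A consumer has an optimal bundle only if both local prices are positive. At prices $(s,t)$ and income $I$, this bundle is $\frac{I}{s+t}\big(\frac ts,\frac st\big)$.

For $\beta\in\mathcal W$, one agent has positive income and hence maximizes utility. So both prices are positive, both agents maximize, and they consume the goods in the same ratio. It follows that $\mathcal W$ consists of the single allocation $\beta^*\equiv(\frac12,\frac12)$, and $W^*=1$.

Consider an equilibrium in which both agents consume both goods. Put $s=p_1(A)$ and $t=p_2(B)$. By (E1),
$$p(A)=(s,t+1),\qquad p(B)=(s+1,t).\tag{5.1}$$
If $w\ge0$, every equilibrium is of this kind, since the incomes are at least $p_1(A)>0$ and $p_2(B)>0$. Then
$$\beta_1(A)+\beta_2(B)\ge\frac{t+1}{s+t+1}+\frac{s+1}{s+t+1}>1 .$$
Therefore $\int w=T(\beta)=2-\beta_1(A)-\beta_2(B)$ lies in $(0,1)$. So for $w\geq0$ there is no equilibrium if $\int w=0$ or if $\int w\ge W^*$.

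The allocation $\beta^*$ uniquely maximizes total utility, so it is efficient, and both locations import. It is first best. It is not an equilibrium allocation for any $w$, because (5.1) would require both $s=t+1$ and $t=s+1$.

The allocation $\alpha$ is efficient, being the only one of zero cost, and it is not first best. No location imports. It is not an equilibrium allocation for any $w$, because $(1,0)$ is never an optimal bundle. Hence neither restriction on $\beta$ in Theorem 4.2(iii) can be dropped.

**Example 5.2 (existence needs convexity, even without atoms).** Let $X=[0,1]$ with Lebesgue measure, $N=4$ and $c_i=|x-y|$. Take
$$\alpha=(1,1,1_{[0,1/2]},1_{(1/2,1]}),\qquad U(b)=\min\{2,\max(b_1,b_2)\}+\sqrt{b_3}+\sqrt{b_4}.$$
Assumption (2.1) holds.

Let $\beta\in\mathcal W$, with price $\bar p$. A nonnull set of agents has positive income and maximizes utility, so $\bar p_3,\bar p_4>0$. Then almost all agents maximize, and $\bar p_3^2\beta_3=\bar p_4^2\beta_4$ a.e. The two goods have equal totals, so $\beta_3=\beta_4$. Testing the transport of these goods against the function $x$ gives
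$$T(\beta)\ge\int x(\beta_3-\alpha_3)+\int x(\alpha_4-\beta_4)=\tfrac14 .$$
Thus $W^*\ge\frac14$.

Nevertheless, no equilibrium exists for any $w$. At an equilibrium we would have $p_1\beta_1+p_2\beta_2\le2\min(p_1,p_2)$ a.e. Otherwise the agent could buy two units of the cheaper of goods 1 and 2, and spend the saving on good 3. By (E1), the cost of transporting goods 1 and 2 would then be
$$\int(p_1\beta_1+p_2\beta_2-\pi_1-\pi_2)\le\int\big(2\min(p_1,p_2)-p_1-p_2\big)\le0 .$$
Hence $\beta_1=\beta_2=1$ a.e. But two units of the cheaper good cost no more than one unit of each, and give higher utility. This contradicts (E2).

By Theorem 4.3, the core of this economy is empty whenever $w>0$ a.e. and $\int w<\frac14$.
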